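# Time rescaled primal-dual dynamics with vanishing damping: rates and trajectories without saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time rescaled primal-dual system with asymptotically vanishing damping in Hilbert spaces, without assuming that a saddle point exists. Nonsmooth objectives and conic constraints are allowed. A single estimate controls the primal-dual gap, the feasibility measure and the objective value. It gives the known rate $\mathcal O(1/(t^2\delta(t)))$ when there is a saddle point, and slower rates, shown to be sharp, when Lagrange multipliers do not exist. If the constraints are inconsistent and the closest feasible problem has a saddle point, the primal trajectory converges weakly to a solution of that problem and the fast rates persist. The primal-dual trajectory converges weakly if and only if the original problem has a saddle point. Otherwise its norm tends to infinity, and we determine the exact order of growth. The same tools give $o(1/(t^2\delta(t)))$ rates in infinite dimensions.

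**Key Words.** Augmented Lagrangian, primal-dual dynamical system, vanishing damping, time rescaling, infeasible problem, maximally monotone operator, trajectory convergence

**AMS subject classification.** 37N40, 47H05, 65K10, 90C25

## 1 Introduction

### 1.1 Problem statement and motivation

Our object of study is the problem
$$\min\ F(x):=f(x)+g(x)\quad\text{subject to}\quad Ax-b\in-K,\tag{1.1}$$
where

- $\mathcal X,\mathcal Y$ are real Hilbert spaces;
- $f:\mathcal X\to\mathbb R$ is convex and continuously differentiable;
- $g:\mathcal X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous;
- $A:\mathcal X\to\mathcal Y$ is bounded and linear, $b\in\mathcal Y$, and $K\subseteq\mathcal Y$ is a nonempty closed convex cone.

We do not assume that (1.1) is feasible, has a solution, or has a Lagrange multiplier. We call $g=0$, $K=\{0\}$ the *smooth equality constrained case*.

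Su, Boyd and Candès [29] related Nesterov's method to the equation $\ddot x+\frac\alpha t\dot x+\nabla f(x)=0$ and obtained the rate $\mathcal O(1/t^2)$ for $\alpha\ge3$. Weak convergence and the rate $o(1/t^2)$ for $\alpha>3$ are due to [5, 26]. Convergence in the critical regime was settled by Jang and Ryu [23] and by Boţ, Fadili and Nguyen [10]. A time rescaling function $\delta$ was introduced in [6].

For the smooth equality constrained case, primal-dual versions were developed in [30, 4, 11]. Hulett and Nguyen [21, Theorems 3.3 and 4.9] proved the rate $\mathcal O(1/(t^2\delta(t)))$ for the gap, the feasibility measure and the objective value. They also proved weak convergence when $\nabla f$ is Lipschitz and the parameter inequalities are strict.

He, Huang, Xiao and Fang [20] have since obtained convergence for $\alpha\ge3$, and little-$o$ rates for strict parameters, in finite dimensions without the Lipschitz condition. Boţ and Schindler [12] proved weak convergence for $\alpha\geq 3$ in separable Hilbert spaces, with Lipschitz gradient and stochastic perturbations. Related systems treat bilinear saddle problems [18], nonlinear inequalities [17], nonsmooth objectives [22] and Tikhonov regularization [24]. These analyses start from a saddle point.

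Saddle points can fail to exist because the constraints are inconsistent, because a constraint qualification fails, or because the range of $A$ is not closed. Such situations have been studied for the augmented Lagrangian method [15, 16, 1] and the primal-dual hybrid gradient method [25, 2]. Sakabe [28] studied unconstrained acceleration for functions unbounded below. We know of no corresponding theory for accelerated primal-dual dynamics. We prove the following.

1. The rate theorem of [21] extends to problems without saddle points (Theorem 3.3). The resulting feasibility and objective rates are sharp (Section 5).
2. For inconsistent constraints, $x(t)$ converges weakly to a solution of the closest feasible problem whenever that problem has a saddle point (Theorem 4.4).
3. For every problem, the size of the trajectory is comparable at all times to that of the resolvent path of the optimality system (Theorem 4.6). Its asymptotic drift is identified in Theorem 4.7.
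4. When a saddle point exists, the estimates behind item 3 give little-$o$ rates in arbitrary Hilbert spaces (Theorem 4.8).

The results on the full trajectory remain valid when the linear coupling is replaced by any maximally monotone operator.

### 1.2 Notations and preliminary results

Let $K^*:=\{\mu:\langle\mu,k\rangle\ge0\ \forall k\in K\}$, and let $\eta_+$ be the projection of $\eta\in\mathcal Y$ onto $K^*$. Moreau's decomposition gives $\eta_+\in\eta+K$ and
$$\|\eta_+\|=\operatorname{dist}(\eta,-K)=\max\{\langle\mu,\eta\rangle:\mu\in K^*,\ \|\mu\|\le1\}.\tag{1.2}$$
The convex function $\frac12\|\eta_+\|^2$ has gradient $\eta_+$. The normal cone to $K^*$ at $\lambda\in K^*$ is $N_{K^*}(\lambda)=\{\eta\in-K:\langle\eta,\lambda\rangle=0\}$.

Let $h$ be convex and continuously differentiable on a Hilbert space $\mathcal H$, and let $M$ be maximally monotone. We write
$$D(a,u):=h(a)-h(u)-\langle\nabla h(u),a-u\rangle\ge0 .$$
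The operator $T:=\nabla h+M$ is maximally monotone. Its resolvents $J_s:=(\mathrm{Id}+sT)^{-1}$, $s>0$, are everywhere defined and nonexpansive, and $\overline{\operatorname{ran}T}$ is convex. The Brézis–Haraux theorem gives
$$\overline{\operatorname{ran}T}=\overline{\operatorname{ran}\nabla h+\operatorname{ran}M}.\tag{1.3}$$
See [8, Chapters 21, 23 and 25] for these facts. The letter $C$ denotes constants independent of time.

## 2 The primal-dual dynamical approach

### 2.1 Augmented Lagrangian formulation

Let $c$ be the element of least norm in the closure of $A(\operatorname{dom}g)-b+K$. Thus $\|c\|$ is the infimum of the constraint violation over $\operatorname{dom}g$, and
$$\langle c,Ax-b+k-c\rangle\ge0\qquad\forall x\in\operatorname{dom}g,\ k\in K.\tag{2.1}$$
As in [15, 16], the *closest feasible problem* is
$$F_*:=\inf_{x\in\mathbb F_c}F(x),\qquad\mathbb F_c:=\{x\in\operatorname{dom}g:Ax-b-c\in-K\}.\tag{2.2}$$
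If (1.1) has a feasible point in $\operatorname{dom}g$, then $c=0$ and the two problems coincide. By (1.2) and the definition of $c$, we have $\|(Ax-b)_+\|\ge\|c\|$ on $\operatorname{dom}g$ and $(Ax-b)_+=c$ on $\mathbb F_c$.

On $\operatorname{dom}g\times K^*$ define
$$\mathcal L(x,\lambda):=F(x)+\langle\lambda,Ax-b-c\rangle,\qquad \mathcal L_\beta(x,\lambda):=\mathcal L(x,\lambda)+\tfrac\beta2\big(\|(Ax-b)_+\|^2-\|c\|^2\big),$$
where $\beta\ge0$, and let $d(\lambda):=\inf_x\mathcal L(x,\lambda)$. For $x\in\operatorname{dom}g$, $y\in\mathbb F_c$ and $\lambda,\mu\in K^*$,
$$\mathcal L_\beta(x,\mu)\ge\mathcal L(x,\mu)\ge d(\mu),\qquad\mathcal L_\beta(y,\lambda)\le F(y),\qquad d(\mu)\le F_*\le F(y).\tag{2.3}$$

The saddle points of (2.2) form the set $\mathbb S_c:=\{(x,\lambda)\in\mathbb F_c\times K^*:F(x)=d(\lambda)\}$. They are characterized by
$$0\in\nabla f(x)+\partial g(x)+A^*\lambda,\qquad Ax-b-c\in N_{K^*}(\lambda).\tag{2.4}$$
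The set $\mathbb S$ of saddle points of (1.1) equals $\mathbb S_c$ if $c=0$ and is empty otherwise.

### 2.2 The dynamical system with time rescaling

For $t\ge t_0>0$ we consider
$$\begin{cases}0\in\ddot x+\dfrac\alpha t\dot x+\delta(t)\Big[\nabla f(x)+\beta A^*(Ax-b)_++\partial g(x+\theta t\dot x)+A^*(\lambda+\theta t\dot\lambda)\Big],\\[2mm]0\in\ddot\lambda+\dfrac\alpha t\dot\lambda+\delta(t)\Big[b-A(x+\theta t\dot x)+N_{K^*}(\lambda+\theta t\dot\lambda)\Big].\end{cases}\tag{2.5}$$
In the smooth equality constrained case this is exactly the system of [21]. The set-valued terms are evaluated at the extrapolated point, as in [3]. The vector $c$ does not appear in (2.5), so it need not be known.

### 2.3 Associated monotone inclusion problem

On $\mathcal H:=\mathcal X\times\mathcal Y$ put
$$h(x,\lambda):=f(x)+\tfrac\beta2\|(Ax-b)_+\|^2,\qquad M(x,\lambda):=\big(\partial g(x)+A^*\lambda\big)\times\big(b-Ax+N_{K^*}(\lambda)\big).$$
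The operator $M$ is a subdifferential plus a continuous monotone affine map, hence maximally monotone. The zeros of $T=\nabla h+M$ are the elements of $\mathbb S$. With $z=(x,\lambda)$, system (2.5) becomes
$$0\in\ddot z+\frac\alpha t\dot z+\delta(t)\big[\nabla h(z)+M(z+\theta t\dot z)\big].\tag{2.6}$$

A *solution* is a $C^1$ map $z:[t_0,+\infty)\to\mathcal H$ with $z_0:=z(t_0)\in\operatorname{dom}M$, whose derivative is locally absolutely continuous, and which satisfies (2.6) almost everywhere. We fix a solution and an element $q_0\in T(z_0)$.

*Statements that do not refer to the data of (1.1) are proved for arbitrary $\mathcal H$, $h$ and $M$ as in Section 1.2.*

Call $w\in\mathcal H$ *admissible* if
$$\langle w,\nabla h(a)+n-w\rangle\ge0\qquad\forall a\in\mathcal H,\ n\in\operatorname{ran}M.$$
The vector $0$ is admissible. By (1.3), so is the element $w_*$ of least norm in $\overline{\operatorname{ran}T}$.

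**Lemma 2.1.** *For problem (1.1), the vector $w=(0,-c)$ is admissible and $\mathbb S_c\subseteq T^{-1}(w)$.*

*Proof.* The second component of $\nabla h(a)+n$ has the form $b-Ax-k$ with $x\in\operatorname{dom}g$ and $k\in K$. Admissibility therefore follows from (2.1).

Let $(x_*,\lambda_*)\in\mathbb S_c$. Taking $k=c-(Ax_*-b)$ in (2.1) gives $\langle A^*c,x-x_*\rangle\ge0$ on $\operatorname{dom}g$. Hence $\partial g(x_*)-\beta A^*c\subseteq\partial g(x_*)$. Since $(Ax_*-b)_+=c$, conditions (2.4) yield $(0,-c)\in T(x_*,\lambda_*)$. ∎

## 3 Convergence rates without saddle points

From now on we impose the parameter conditions of [21, Assumption 1].

> **Assumption 1.** The function $\delta$ is positive and continuously differentiable, and
> $$\alpha\ge3,\qquad\beta\ge0,\qquad\frac1{\alpha-1}\le\theta\le\frac12,\qquad\sup_{t\ge t_0}\frac{t\dot\delta(t)}{\delta(t)}\le\frac{1-2\theta}\theta.$$

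Set
$$\xi:=\theta(\alpha-1)-1\ge0,\qquad p:=\theta^2t^2\delta(t),\qquad p_0:=\theta^2t_0^2\delta(t_0),\qquad S:=p_0+\theta\int_{t_0}^ts\delta(s)\,ds.$$
Let $\Gamma$ solve $\ddot\Gamma+\frac\alpha t\dot\Gamma=\delta$ with $\Gamma(t_0)=\dot\Gamma(t_0)=0$.

In the proofs we use the time $\tau\ge0$ defined by $t=t_0e^{\theta\tau}$. We keep the same names for functions and write a prime for $d/d\tau=\theta t\,d/dt$. Then (2.6) reads
$$z''+(1+\xi)z'=-pq,\qquad q\in\nabla h(z)+M(v),\qquad v:=z+z',\tag{3.1}$$
with $q$ locally integrable. Moreover,
$$p'\le p,\qquad S'=p\le S,\qquad\Gamma''+(1+\xi)\Gamma'=p.\tag{3.2}$$
Integrating the last equation shows that $\Gamma,\Gamma'\ge0$ and $\Gamma+\Gamma'\le S$.

### 3.1 The energy function

Fix an admissible $w$ and remove the corresponding drift:
$$\tilde z:=z+\Gamma w,\qquad\tilde v:=\tilde z+\tilde z'=v+(\Gamma+\Gamma')w.$$
This is the analogue of subtracting the minimal displacement from a nonexpansive iteration [27, 9]. Since $\tilde z(\tau)=e^{-\tau}z_0+\int_0^\tau e^{\sigma-\tau}\tilde v(\sigma)\,d\sigma$,
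$$\|\tilde z(\tau)-a\|\le\max\Big\{\|z_0-a\|,\ \max_{[0,\tau]}\|\tilde v-a\|\Big\}\qquad\forall a\in\mathcal H.\tag{3.3}$$

For an arbitrary $u\in\mathcal H$ define
$$Q_u:=\tfrac12\|\tilde v-u\|^2+\tfrac\xi2\|\tilde z-u\|^2,$$
and let $G_u$ solve
$$G_u'+G_u=\langle q-w,v-u\rangle,\qquad G_u(0)=\langle q_0-w,z_0-u\rangle.$$
The function $pG_u+Q_u$ takes the place of the energy in [11, 21]. Admissibility gives $\|q_0-w\|\le\|q_0\|$, so $G_u(0)\le\|q_0\|\|z_0-u\|$.

By (3.2), $\rho:=e^\tau/p$ is nondecreasing and $1/\rho\le p_0$. Let $\pi_\tau$ be the probability measure on $[0,\tau]$ with mass $\rho(0)/\rho(\tau)$ at $0$ and density $\rho'(\sigma)/\rho(\tau)$ on $(0,\tau]$. For $a\in\mathcal H$ put
$$V_a:=\|\tilde v-a\|^2+\|\tilde z-a\|^2,\qquad N_a(\tau):=\Big(V_a(\tau)+\int V_a\,d\pi_\tau\Big)^{1/2}.$$

**Lemma 3.1.** *For every $u\in\mathcal H$, almost everywhere,*
$$Q_u'+\xi\|\tilde z'\|^2+p(G_u'+G_u)\le0.\tag{3.4}$$
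*For all $a,u\in\mathcal H$ and at all times,*
$$pG_u\le\frac{\|q_0\|\|z_0-u\|}{\rho}+2(1+\xi)N_a\big(N_a+\|u-a\|\big).\tag{3.5}$$

*Proof.* By (3.1) and (3.2), $\tilde v'=-\xi\tilde z'-p(q-w)$. Hence
$$Q_u'=-\xi\|\tilde z'\|^2-p\langle q-w,v-u\rangle-p(\Gamma+\Gamma')\langle q-w,w\rangle.$$
Admissibility gives $\langle q-w,w\rangle\ge0$, which proves (3.4).

Multiplying (3.4) by $\rho$ yields $(e^\tau G_u+\rho Q_u)'\le\rho'Q_u$. After integration and division by $\rho(\tau)$,
$$p(\tau)G_u(\tau)\le\frac{G_u(0)}{\rho(\tau)}+\int Q_u\,d\pi_\tau-Q_u(\tau).$$
Now expand
$$Q_u=Q_a+\langle a-u,\tilde v-a+\xi(\tilde z-a)\rangle+\tfrac{1+\xi}2\|a-u\|^2.$$
The last term cancels because $\pi_\tau$ has mass one. The first lies between $0$ and $(1+\xi)V_a$, and the second has modulus at most $(1+\xi)\|u-a\|\sqrt{V_a}$. The Cauchy–Schwarz inequality gives (3.5). ∎

Next we show that $G_u$ dominates the relevant gap functions. For $w=0$, the first of them is the one used in [14].

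**Lemma 3.2.** *The following hold at all times.*

(i) *If $u^*\in T(u)$, then $G_u\ge D(z,u)+\langle u^*-w,z-u\rangle$.*

(ii) *For problem (1.1) and $w=(0,-c)$, we have $(x,\lambda)\in\operatorname{dom}g\times K^*$ and*
$$G_{(y,\mu)}\ge\mathcal L_\beta(x,\mu)-\mathcal L_\beta(y,\lambda)\qquad\forall(y,\mu)\in\operatorname{dom}g\times K^*.$$

*Proof.* Let $\psi$ be proper, convex and lower semicontinuous, with $\psi(a)\le\langle n,a-u\rangle$ whenever $n\in M(a)$. For a continuous affine minorant $l$ of $\psi$, put
$$\phi:=h(z)-h(u)+l(z)-\langle w,z-u\rangle.$$
Convexity of $h$ gives $\phi(0)\le G_u(0)$ and
$$\phi'+\phi=\langle\nabla h(z),v-z\rangle+h(z)-h(u)+l(v)-\langle w,v-u\rangle\le\langle q-w,v-u\rangle.$$
Thus $\phi\le G_u$. Taking the supremum over $l$,
$$h(z)-h(u)+\psi(z)-\langle w,z-u\rangle\le G_u.$$

For (i), take $\psi=\langle u^*-\nabla h(u),\cdot-u\rangle$, which is allowed by monotonicity of $M$. For (ii), take $u=(y,\mu)$ and
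$$\psi(x,\lambda)=g(x)-g(y)+\langle\mu,Ax-b\rangle-\langle\lambda,Ay-b\rangle$$
for $\lambda\in K^*$, with $\psi=+\infty$ otherwise. This is allowed by the definitions of $\partial g$ and $N_{K^*}$. Finiteness of $G_u$ forces $z\in\operatorname{dom}\psi=\operatorname{dom}g\times K^*$. ∎

### 3.2 Rates for the primal-dual gap, the feasibility measure and the objective function value

In place of the distance to a saddle point we use
$$\Omega(s):=\inf\Big\{1+\|(y,\mu)\|^2+s\big(F(y)-d(\mu)\big):y\in\mathbb F_c,\ \mu\in K^*\Big\},\qquad s>0.$$
It is finite exactly when $\mathbb F_c\neq\emptyset$ and $d\not\equiv-\infty$. The following is our main result on rates.

**Theorem 3.3.** *Suppose that $\Omega$ is finite and write $\Omega_t:=\Omega(S(t))$. There is a constant $C$, depending only on $\xi$, $p_0$, $\|q_0\|$, $\|z_0\|$ and $\theta t_0\|\dot z(t_0)\|$, such that for all $t\ge t_0$:*

(i) $\big\|\big(x(t),\lambda(t)-\Gamma(t)c\big)\big\|\le C\sqrt{\Omega_t}$;

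(ii) *for all $(y,\mu)\in\operatorname{dom}g\times K^*$,*
$$\mathcal L_\beta(x(t),\mu)-\mathcal L_\beta(y,\lambda(t))\le\frac{C\big(\Omega_t+\sqrt{\Omega_t}\,\|(y,\mu)\|\big)}{\theta^2t^2\delta(t)};$$

(iii) $\displaystyle\operatorname{dist}\big(Ax(t)-b-c,-K\big)\le\frac{C\sqrt{\Omega_t}}{\theta^2t^2\delta(t)}$;

(iv) $\displaystyle|F(x(t))-F_*|\le\frac{C\,\Omega_t}{\theta^2t^2\delta(t)}$.

*Proof.* Take $w=(0,-c)$ and fix $\tau$. Choose $\bar u=(\bar y,\bar\mu)\in\mathbb F_c\times K^*$ such that, with $\varepsilon:=F(\bar y)-d(\bar\mu)\ge0$,
$$B^2:=1+\|\bar u\|^2+S(\tau)\varepsilon\le2\Omega(S(\tau)).$$

(i) Lemma 3.2(ii) and (2.3) give $G_{\bar u}+\varepsilon\ge0$. By (3.4) and $p'\le p$,
$$\big(Q_{\bar u}+p(G_{\bar u}+\varepsilon)\big)'\le(p'-p)(G_{\bar u}+\varepsilon)+p\varepsilon\le p\varepsilon.$$
Therefore, on $[0,\tau]$,
$$Q_{\bar u}\le Q_{\bar u}(0)+p_0G_{\bar u}(0)+\varepsilon S(\tau)\le CB^2.$$
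With (3.3), this gives $\|\tilde v\|+\|\tilde z\|\le CB$ on $[0,\tau]$.

(ii) We have just shown that $N_0(\tau)\le CB$. By (3.5), $p(\tau)G_u(\tau)\le CB(B+\|u\|)$ for every $u$. Now apply Lemma 3.2(ii).

(iii) Use (ii) at $(\bar y,j\mu)$, where $\mu\in K^*$ and $\|\mu\|\le1$. Dividing by $j$ and letting $j\to+\infty$ gives $\langle\mu,Ax-b-c\rangle\le CB/p$. The claim follows from (1.2).

(iv) Note that $\varepsilon\le B^2/S\le B^2/p$ at time $\tau$. Statement (ii) at $(\bar y,0)$ and (2.3) give
$$F(x)\le F(\bar y)+CB^2/p\le F_*+\varepsilon+CB^2/p.$$
In the other direction, (2.3) and (iii) give
$$F(x)\ge d(\bar\mu)-\langle\bar\mu,Ax-b-c\rangle\ge F_*-\varepsilon-CB^2/p.\qquad∎$$

**Remark 3.4.** The theorem covers three situations.

- *A saddle point exists.* Then $c=0$ and $\Omega\le1+\operatorname{dist}(0,\mathbb S)^2$. We recover the rates of [21, Theorem 3.3], now with nonsmooth terms and conic constraints.
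- *The constraints are inconsistent and $\mathbb S_c\ne\emptyset$.* Again $\Omega$ is bounded, so (2.2) is solved at the rate $\mathcal O(1/(t^2\delta(t)))$. Moreover $\lambda(t)=\Gamma(t)c+\mathcal O(1)$.
- *There is no duality gap, that is, $F_*=\sup d\in\mathbb R$.* Neither value need be attained. Since $\Omega(s)/s\to F_*-\sup d$, we have $\Omega(s)=o(s)$. If $\delta$ is nondecreasing, then $S\le p/(2\theta)$ by (4.1) below, and hence
$$F(x(t))\to F_*,\qquad\operatorname{dist}(Ax(t)-b-c,-K)=o\Big(\frac1{t\sqrt{\delta(t)}}\Big).$$

**Remark 3.5.** The integrating factor $\rho$ plays the role of the lemma from [19] used in [21, Lemma A.1]. A related step appears in [17, Theorem 3.1]. The feature of (3.5) exploited below is that both the test point $u$ and the center $a$ are arbitrary.

## 4 Weak convergence or escape of the trajectory

To describe the trajectory itself we add one condition.

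> **Assumption 2.** Assumption 1 holds and $\delta$ is nondecreasing.

It implies
$$2\theta p\le p'\le p,\qquad S\le\frac p{2\theta},\qquad0\le\rho'\le\rho.\tag{4.1}$$
In particular, $p\to+\infty$ and the density of $\pi_\tau$ is at most $1$.

The following existence result is proved in the Appendix. Its Lipschitz hypothesis is not needed for the asymptotic analysis.

**Theorem 4.1.** *Suppose that $\nabla h$ is Lipschitz continuous, which holds for (2.5) if $\nabla f$ is. Let $z_0$ and $z_0+\theta t_0\dot z_0$ belong to $\operatorname{dom}M$. Then (2.6) has exactly one solution with $z(t_0)=z_0$ and $\dot z(t_0)=\dot z_0$.*

### 4.1 Weak convergence

For an admissible $w$, put $\mathcal E_u:=pD(z,u)+Q_u\ge0$.

**Lemma 4.2.** *If $u^*\in T(u)$, then almost everywhere*
$$\mathcal E_u'+\xi\|\tilde z'\|^2\le-p\langle u^*-w,v-u\rangle.\tag{4.2}$$

*Proof.* Write $D=D(z,u)$. Monotonicity of $M$ and convexity of $h$ give
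$$\langle q-u^*,v-u\rangle\ge\langle\nabla h(z)-\nabla h(u),z'+z-u\rangle\ge D'+D.$$
Insert this in (3.4) and use $(pD)'\le p(D'+D)$. ∎

The next proof subtracts two energies, an idea due to Jang and Ryu [23]; see also [10, 12].

**Lemma 4.3.** *If $w$ is admissible and $u_1,u_2\in T^{-1}(w)$, then $\langle\tilde z,u_2-u_1\rangle$ has a finite limit.*

*Proof.* Since $w-\nabla h(u_i)\in M(u_i)$,
$$D(u_1,u_2)+D(u_2,u_1)=\langle\nabla h(u_1)-\nabla h(u_2),u_1-u_2\rangle\le0.$$
Thus $D(u_1,u_2)=0$, so $u_1$ minimizes $D(\cdot,u_2)$. It follows that $\nabla h(u_1)=\nabla h(u_2)$ and $D(\cdot,u_1)=D(\cdot,u_2)$.

With $\phi:=\langle\tilde z,u_2-u_1\rangle$, we therefore have
$$\mathcal E_{u_1}-\mathcal E_{u_2}=\phi'+(1+\xi)\phi+\text{constant}.$$
Both energies converge by (4.2). Hence $\phi'+(1+\xi)\phi$ converges, and so does $\phi$ by variation of constants. ∎

**Theorem 4.4.** *The following hold under Assumption 2, and more generally under Assumption 1 whenever $t^2\delta(t)\to+\infty$.*

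(i) *If $T$ has a zero, then $z(t)$ converges weakly to a zero of $T$.*

(ii) *For problem (1.1), feasible or not, if $\mathbb S_c\neq\emptyset$, then $x(t)$ converges weakly to a solution of (2.2).*

*Proof.* (i) Take $w=0$. Applying (4.2) at a zero of $T$, and then (3.3), shows that $v$ and $z$ are bounded. For $u^*\in T(u)$, Lemma 3.2(i) and (3.5) give $\langle u^*,z-u\rangle\le C(1+\|u\|)/p$.

Every weak sequential cluster point $\bar z$ thus satisfies $\langle u^*,u-\bar z\rangle\ge0$ on the graph of $T$. By maximality, $0\in T(\bar z)$. If $u_1,u_2$ are two cluster points, Lemma 4.3 gives $\langle u_1,u_2-u_1\rangle=\langle u_2,u_2-u_1\rangle$, so $u_1=u_2$.

(ii) By Theorem 3.3, $x$ is bounded, $F(x)\to F_*$ and $\operatorname{dist}(Ax-b-c,-K)\to0$. By weak lower semicontinuity, any weak sequential cluster points $x_1,x_2$ solve (2.2).

Choose $\lambda_*\in K^*$ with $d(\lambda_*)=F_*$. Then $(x_i,\lambda_*)\in\mathbb S_c$. Lemmas 2.1 and 4.3, with $w=(0,-c)$, show that $\langle x,x_2-x_1\rangle$ converges. Hence $x_1=x_2$. ∎

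For $h=0$ and $\xi=0$, statement (i) is a weighted form of the ergodic theorem of Baillon and Brézis [7].

### 4.2 Exact growth of the trajectory

When $T$ has no zero, we take points of a resolvent path as reference points. Comparing a trajectory with resolvents is classical for contraction semigroups [13]. Put
$$r(s):=\|J_sz_0-z_0\|.$$
By Lemma A.1, $r$ is continuous and nondecreasing, $r(s)/s$ is nonincreasing, and $r$ is bounded exactly when $T$ has a zero.

**Lemma 4.5.** *Let $w=0$, $a\in\mathcal H$, $s>0$, $u=J_sa$ and $R=\|a-u\|$. For $0\le\tau_1\le\tau$,*
$$\sqrt{2\mathcal E_u(\tau)}\le\sqrt{2\mathcal E_u(\tau_1)}+\frac{p(\tau)R}{2\theta s}.\tag{4.3}$$
*At all times,*
$$pD(z,u)+\frac psR\big(R-\|z-a\|\big)\le\frac{\|q_0\|\|z_0-u\|}\rho+2(1+\xi)N_a(N_a+R).\tag{4.4}$$
*If $a=z_0$, then, with $C$ independent of $s$,*
$$\mathcal E_u(0)\le\tfrac{1+\xi}2R^2+C(1+R).\tag{4.5}$$

*Proof.* We have $u^*:=(a-u)/s\in T(u)$. By (4.2), $\mathcal E_u'\le(pR/s)\sqrt{2\mathcal E_u}$. Integrating and using (4.1) gives (4.3).

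Next, $\langle u^*,z-u\rangle\ge R(R-\|z-a\|)/s$, so (4.4) follows from Lemma 3.2(i) and (3.5).

If $a=z_0$, Lemma 3.2(i) at time $0$ gives $D(z_0,u)\le\|q_0\|R$. Also $Q_u(0)\le\frac12(R+\|z'(0)\|)^2+\frac\xi2R^2$. These two bounds give (4.5). ∎

For $w=0$ we have $V_a\le3\|z-a\|^2+2\|z'\|^2$. The Cauchy–Schwarz inequality then gives, for $0<L\le\tau$,
$$\int_{\tau-L}^\tau V_a\le6L\|z(\tau)-a\|^2+(6L^2+2)\int_{\tau-L}^\tau\|z'\|^2.\tag{4.6}$$

The main result of this section makes no solvability or duality assumption.

**Theorem 4.6.** *There is $C\ge1$ such that, for all $t\ge t_0$,*
$$\frac1C\Big(1+r\big(\theta^2t^2\delta(t)\big)\Big)\le1+\|z(t)-z_0\|\le C\Big(1+r\big(\theta^2t^2\delta(t)\big)\Big).\tag{4.7}$$
*Consequently, either $T$ has a zero and $z(t)$ converges weakly to one, or $T$ has no zero and $\|z(t)\|\to+\infty$.*

*Proof.* Take $w=0$ and $a=z_0$, and write $V=V_{z_0}$ and $N=N_{z_0}$. Use (4.3) and (4.5) with $s=p(\tau)$ and $\tau_1=0$, and then (3.3). We obtain $C_1\ge1$ such that
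$$V(\sigma)\le C_1^2\big(1+r(p(\tau))\big)^2\qquad\text{for }0\le\sigma\le\tau.\tag{4.8}$$
This contains the upper bound.

Suppose that the lower bound fails. Then there are times $\tau_k$ such that
$$r_k:=r(p(\tau_k))\to+\infty,\qquad\|z(\tau_k)-z_0\|=o(r_k).\tag{4.9}$$
In particular, $\tau_k\to+\infty$. Fix $L\ge1$. Below, $k$ is large and the constants $C$ depend on neither $k$ nor $L$.

*Step 1: the interval $[0,\tau_k-L]$.* Apply (4.4) at time $\tau_k$ with $s=p(\tau_k-L)\le e^{-2\theta L}p(\tau_k)$. Here $R=r(s)\le r_k$, and $N(\tau_k)\le Cr_k$ by (4.8). Therefore
$$r(s)^2\le r_k\|z(\tau_k)-z_0\|+Ce^{-2\theta L}r_k^2.$$
Using (4.8) at time $\tau_k-L$, we conclude that
$$\limsup_k\ r_k^{-2}\max_{[0,\tau_k-L]}V\le Ce^{-2\theta L}.\tag{4.10}$$

*Step 2: the interval $[\tau_k-L,\tau_k]$.* Since $r$ is continuous and unbounded, there is $s$ with $R:=r(s)=C_1(1+r_k)$. Let $u=J_sz_0$. By (4.8), on $[0,\tau_k]$,
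$$\langle z_0-u,v-u\rangle\ge R^2-R\|v-z_0\|\ge0.$$
So $\mathcal E_u$ is nonincreasing there by (4.2), and (4.5) gives $Q_u\le\frac{1+\xi}2R^2+CR$.

Put $\chi:=\frac12\|z-u\|^2-\frac12R^2$. Then $\chi(0)=0$ and $\chi\ge-R\|z-z_0\|$. Expanding $Q_u$ turns the preceding bound into
$$\chi'+(1+\xi)\chi+\tfrac12\|z'\|^2\le CR.$$
Integration and (4.9) give
$$\frac12\int_0^{\tau_k}e^{(1+\xi)(\sigma-\tau_k)}\|z'(\sigma)\|^2\,d\sigma\le CR+R\|z(\tau_k)-z_0\|=o(r_k^2).$$
Together with (4.6) and (4.9), this yields
$$\int_{\tau_k-L}^{\tau_k}V=o(r_k^2).\tag{4.11}$$

*Step 3: the contradiction.* Let $\sigma_k$ minimize $V$ on $[\tau_k-1,\tau_k]$. The measure $\pi_{\sigma_k}$ has mass one and density at most one, so
$$N(\sigma_k)^2\le\max_{[0,\tau_k-L]}V+2\int_{\tau_k-L}^{\tau_k}V.$$
Since $L$ is arbitrary, (4.10) and (4.11) give $N(\sigma_k)=o(r_k)$.

Apply (4.4) at time $\sigma_k$ with $s=p(\sigma_k)$. As $R=r(s)\le r_k$ and $\|z-z_0\|\le N$, we obtain $R^2=o(r_k^2)$. On the other hand, $p(\sigma_k)\ge p(\tau_k)/e$ and $r(s)/s$ is nonincreasing, so $R\ge r_k/e$. This contradiction proves (4.7).

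The last assertion follows from Theorem 4.4(i) and Lemma A.1. ∎

The drift obeys an analogue of Pazy's theorem [27]. For the unconstrained Nesterov equation, see [28].

**Theorem 4.7.** *We have $z(t)/\Gamma(t)\to-w_*$ strongly, where $w_*$ is the element of least norm in $\overline{\operatorname{ran}T}$.*

*Proof.* Take $w=w_*$. Given $\varepsilon>0$, choose $u^*\in T(u)$ with $\|u^*-w\|\le\varepsilon$. By (4.2) and $\Gamma+\Gamma'\le S$,
$$\mathcal E_u'\le\varepsilon p\big(\sqrt{2\mathcal E_u}+S\|w\|\big).$$
Thus $m:=\max_{[0,\tau]}\mathcal E_u$ satisfies $m\le\mathcal E_u(0)+\varepsilon S\sqrt{2m}+\varepsilon\|w\|S^2$. It follows that
$$m\le2\mathcal E_u(0)+2\big(\varepsilon^2+\varepsilon\|w\|\big)S^2.$$
Since $\varepsilon$ is arbitrary, (3.3) gives $\|z+\Gamma w\|=o(S)$.

It remains to compare $S$ with $\Gamma$. By (3.2), $\Gamma'(\sigma)\ge e^{-1-\xi}p(\sigma-1)$ for $\sigma\ge1$. Hence, for $\tau\ge2$,
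$$\Gamma(\tau)\ge e^{-1-\xi}p(\tau-2)\ge2\theta e^{-3-\xi}S(\tau).\qquad∎$$

### 4.3 Improved rates for strict parameters

A weak limit need not be close to $z(t)$ in norm, so it is not a good reference point for little-$o$ estimates. We use a resolvent of the current position instead.

**Theorem 4.8.** *Suppose that $T$ has a zero, that $\theta>\frac1{\alpha-1}$, and that $\sup_t\frac{t\dot\delta(t)}{\delta(t)}<\frac{1-2\theta}\theta$. Take $w=0$. Then $\|\dot z(t)\|=o(1/t)$, and there is a function $\varepsilon(t)\to0$ such that*
$$pG_u\le\varepsilon(t)(1+\|u\|)\qquad\forall u\in\mathcal H.\tag{4.12}$$
*For problem (1.1) and $(x_*,\lambda_*)\in\mathbb S$, each of*
$$\mathcal L_\beta(x(t),\lambda_*)-\mathcal L_\beta(x_*,\lambda(t)),\qquad\operatorname{dist}(Ax(t)-b,-K),\qquad|F(x(t))-F_*|$$
*is $o\big(1/(t^2\delta(t))\big)$.*

*Proof.* Now $\xi>0$, and $\rho'\ge\kappa\rho$ for some $\kappa>0$. By (4.2) at a zero of $T$, the functions $z,v$ are bounded and $z'\in L^2(0,+\infty)$.

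We have $\pi_\tau([0,\tau-L])=\rho(\tau-L)/\rho(\tau)\le e^{-\kappa L}$. Split the integral below at $\tau-L$ and use (4.6). Letting first $\tau$ and then $L$ tend to infinity gives
$$I(\tau):=\int V_{z(\tau)}\,d\pi_\tau\to0.$$

For $\tau\ge1$, let $\tau_1$ minimize $\|z'\|$ on $[\tau-1,\tau]$. Set $a=z(\tau_1)$, $s=p(\tau_1)$, $u=J_sa$ and $R=\|a-u\|$. As $\tau\to+\infty$,
$$N_a(\tau_1)^2=\|z'(\tau_1)\|^2+I(\tau_1)\to0.$$
The points $u$ remain bounded, because $J_s$ is nonexpansive and fixes the zeros of $T$. Since $\rho\to+\infty$, inequality (4.4) at time $\tau_1$ gives $p(\tau_1)D(a,u)+R^2\to0$.

Hence $\mathcal E_u(\tau_1)\to0$. As $p(\tau)/s\le e$, inequality (4.3) gives $\mathcal E_u(\tau)\to0$. Because $\xi>0$,
$$\theta t\|\dot z(t)\|=\|z'(\tau)\|\le\|v(\tau)-u\|+\|z(\tau)-u\|\to0.$$

It follows that $N_{z(\tau)}(\tau)\to0$, and (3.5) with $a=z(\tau)$ proves (4.12). For problem (1.1) we have $c=0$. The three rates follow from (4.12) as in parts (ii)–(iv) of the proof of Theorem 3.3, with $\bar u=(x_*,\lambda_*)$. ∎

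**Remark 4.9.** Theorem 4.8 requires neither finite dimension, as [20] does, nor the Hessian and Tikhonov terms of [24].

For $M=0$ and $h=f$, system (2.6) is the rescaled Nesterov equation. Take $\theta=1/(\alpha-1)$ and assume $0\le t\dot\delta/\delta\le\alpha-3$. Theorem 4.6 then says that $1+\|x(t)-x_0\|$ is comparable to $1+\|\operatorname{prox}_{t^2\delta(t)f}(x_0)-x_0\|$, whether or not $f$ has a minimizer.

We make no claim about convergence of $\lambda(t)-\Gamma(t)c$ when $c\ne0$, nor about convergence of $x(t)$ for general problems with $\mathbb S_c=\emptyset$.

## 5 Examples and sharpness of the rates

The lower bound in Theorem 4.6 limits how fast the residuals can decay. Assumption 2 remains in force.

**Proposition 5.1.** *Let $K=\{0\}$ and $\nu>0$. Suppose that (1.1) has a solution $x_*\in\operatorname{dom}g$ and that $x(\cdot)$ is bounded. If*
$$\|Ax(t)-b\|=o(p^{\nu-1})\qquad\text{or}\qquad|F(x(t))-F_*|=o(p^{2\nu-1}),$$
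*then $r(s)=o(s^\nu)$.*

*Proof.* Here $c=0$, and we take $w=0$. By (4.1), $\int_0^\tau p^\gamma\le p(\tau)^\gamma/(2\theta\gamma)$ for every $\gamma>0$.

In the first case put $\eta=Ax-b$. The dual equation reads $\lambda''+(1+\xi)\lambda'=p(\eta+\eta')$. Integrating by parts,
$$\lambda'+(1+\xi)\lambda=\text{constant}+p\eta+\int_0^\tau(p-p')\eta=o(p^\nu).$$
Hence $\lambda=o(p^\nu)$, and so $z=o(p^\nu)$.

In the second case put $u=(x_*,0)$ and $\varepsilon:=\max\{-G_u,0\}$. Lemma 3.2(ii) and (2.3) give $\varepsilon\le|F(x)-F_*|$. By (3.4), $(Q_u+pG_u)'\le(p'-p)G_u\le p\varepsilon$. Thus
$$Q_u\le C+p\varepsilon+\int_0^\tau p\varepsilon=o(p^{2\nu}),$$
and again $z=o(p^\nu)$, by (3.3).

In both cases (4.7) gives the conclusion. ∎

**Example 5.2.** Fix $0<\nu<\frac12$. Consider the smooth equality constrained problem with
$$\mathcal X=\mathcal Y=\ell^2,\quad f=\tfrac12\|\cdot\|^2,\quad(Ax)_j=x_j/j,\quad x_*=(j^{2\nu-3/2})_{j\ge1},\quad b=Ax_*.$$
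Its solution is $x_*$. It satisfies every hypothesis on the data in [21] except the existence of a multiplier.

Here $F_*-d(\mu)=\frac12\|x_*+A\mu\|^2$. Choosing $\mu_j=-jx_{*,j}$ for $j\le\sqrt s$ and $\mu_j=0$ otherwise gives $\Omega(s)=\mathcal O(s^{2\nu})$. By Theorem 3.3,
$$\|Ax(t)-b\|=\mathcal O\big((t^2\delta(t))^{\nu-1}\big),\qquad|f(x(t))-F_*|=\mathcal O\big((t^2\delta(t))^{2\nu-1}\big).\tag{5.1}$$
In particular, $\|x(t)\|\to\|x_*\|$ and $x_*$ is the only weak cluster point. Hence $x(t)\to x_*$ strongly.

The dual component of $J_s0$ has coordinates
$$-\frac{(s+1)\,j\,x_{*,j}}{(1+1/s)j^2+\beta+s}.$$
For $j\le\sqrt s$ their moduli are at least $jx_{*,j}/(2+\beta)$. Since $r(s)\ge\|J_s0\|-2\|z_0\|$, we get $\liminf_{s\to+\infty} r(s)/s^\nu>0$.

By Proposition 5.1, neither $\mathcal O$ in (5.1) can be replaced by $o$, for any initial data and any parameters satisfying Assumption 2. By Theorems 3.3(i) and 4.6, $\|\lambda(t)\|$ has exact order $(t^2\delta(t))^\nu$.

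**Example 5.3.** In $\mathbb R^2$, let $f(x)=x_1$, let $g$ be the indicator function of the closed unit disk, and impose $x_2+1=0$. The solution is $(0,-1)$. Since $d(\mu)=\mu-\sqrt{1+\mu^2}<0=F_*$, there is no multiplier. Taking $\mu=s^{1/3}$ gives $\Omega(s)=\mathcal O(s^{2/3})$, and hence
$$|x_2(t)+1|=\mathcal O\big((t^2\delta(t))^{-2/3}\big),\qquad|x_1(t)|=\mathcal O\big((t^2\delta(t))^{-1/3}\big).$$

For $s\ge1$, write $(x^s,\lambda^s)=J_s0$ and $m=(1+\beta/s)\lambda^s$. Then
$$x^s=-\frac{(1,m)}{\sqrt{1+m^2}},\qquad\lambda^s=s\Big(1-\frac m{\sqrt{1+m^2}}\Big).$$
This forces $\lambda^s\to+\infty$, and then $\lambda^s\sim(s/2)^{1/3}$. By Proposition 5.1 with $\nu=\frac13$, both rates are sharp.

## A Appendix

We give here the two auxiliary proofs postponed in Section 4.

**Lemma A.1.** *For $0<s<\hat s$ we have $r(s)\le r(\hat s)\le(\hat s/s)\,r(s)$. In particular, $r$ is continuous. It is bounded if and only if $T$ has a zero.*

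*Proof.* We have $(z_0-J_sz_0)/s\in T(J_sz_0)$. Monotonicity and the Cauchy–Schwarz inequality give
$$\Big(\frac{r(s)}s-\frac{r(\hat s)}{\hat s}\Big)\big(r(s)-r(\hat s)\big)\le0.$$
If $r(s)>r(\hat s)$, both factors are positive. If $r(\hat s)>(\hat s/s)r(s)$, both are negative. This proves the two inequalities.

If $0\in T(z_*)$, nonexpansiveness gives $r\le2\|z_0-z_*\|$. Conversely, if $r$ is bounded, then $(z_0-J_sz_0)/s\to0$ as $s\to+\infty$. Any weak sequential cluster point of $J_sz_0$ is then a zero, because the graph of $T$ is sequentially weak-strong closed. ∎

*Proof of Theorem 4.1.* We use the following facts from [13, Chapter III]. For $v_0\in\operatorname{dom}M$ and $\phi\in L^1(0,\bar s;\mathcal H)$, the problem
$$\frac{dv}{ds}+M(v)\ni\phi,\qquad v(0)=v_0\tag{A.1}$$
has a unique continuous weak solution. Any two weak solutions, with data $(v_0,\phi)$ and $(\hat v_0,\hat\phi)$, satisfy
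$$\|v(s)-\hat v(s)\|\le\|v_0-\hat v_0\|+\int_0^s\|\phi-\hat\phi\|.\tag{A.2}$$
If $\phi$ is Lipschitz, then $v$ is Lipschitz and satisfies (A.1) almost everywhere.

Use the time $s=S-p_0$ on a compact interval $[0,\bar s]$, and put $v_0=z_0+\theta t_0\dot z_0$. For continuous $v$, let $z_v$ solve $dz/ds=(v-z)/p$ with $z(0)=z_0$, and set
$$\phi_v:=-\nabla h(z_v)-\xi(v-z_v)/p.$$
System (3.1) is equivalent to (A.1) with $\phi=\phi_v$. Moreover,
$$\|\phi_v(s)-\phi_{\hat v}(s)\|\le C\max_{[0,s]}\|v-\hat v\|.$$
Consider the map sending $v$ to the weak solution with right-hand side $\phi_v$. By (A.2), its $j$-th iterate has Lipschitz constant at most $(C\bar s)^j/j!$ on $C([0,\bar s];\mathcal H)$. It therefore has a unique fixed point $v$.

Comparing $v$ with the constant solution $v_0$, whose right-hand side is an element of $M(v_0)$, gives $\|v(\varepsilon)-v_0\|\le C\varepsilon$. Since $z_v$ and $1/p$ are Lipschitz on $[0,\bar s]$, comparing $v$ with its translate gives
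$$\|v(s+\varepsilon)-v(s)\|\le C\varepsilon+C\int_0^s\|v(\sigma+\varepsilon)-v(\sigma)\|\,d\sigma.$$
By Gronwall's lemma, $v$ is Lipschitz, and hence so is $\phi_v$. Thus (A.1) holds almost everywhere and $z_v$ solves (2.6).

Every solution of (2.6) yields a fixed point of the same map, which proves uniqueness. As $\bar s$ is arbitrary, the solution is global. ∎
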